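# Local Shuffling Is Not Enough: Nearly Tight Memory Bounds for One-Pass Sparse Covariance Estimation from Sorted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Active Sampling Count Sketch (ASCS) saves memory over Count Sketch by exploiting the i.i.d. arrival of samples, and its authors suggest a shuffle buffer for data that do not arrive this way. We bound how much any one-pass algorithm can save on such data. We consider $T$ samples in dimension $d$, stored as $m=O(\log d)$ equal Gaussian shards. The pooled correlation matrix has a few entries of size about $u$, and the rest are at most $\varepsilon\le u/20$. Let $\nu=\max\{\varepsilon,(T+d)^{-1/2}\}$. For polynomial $T$ large enough to identify the signals, classical sketches need about $S^*=\min\{d,d^2\nu^2\}/u^2$ bits besides the output. We prove that, for $m\ge2$, every algorithm needs $d^{-1/(m-1)}S^*$ bits in the worst case, up to logarithmic factors. With logarithmically many shards the classical sketches are therefore nearly optimal, even behind a free data-independent shuffle that moves each sample by up to $T/(4\ln d)$ positions. For one signal of constant strength, $\varepsilon=d^{-1/2}$ and $T\asymp d^4$, polylogarithmic memory suffices after a full shuffle or with two shards. Three shards require $\tilde\Omega(\sqrt d)$ bits, and $\ln d$ shards require $\tilde\Theta(d)$.

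## 1 Introduction

A covariance matrix on millions of features cannot be stored, so its large entries have to be found from a small summary of the data. Dai, Desai, Heckel and Shrivastava [10] proposed ASCS for this task. It uses the beginning of the stream to decide which entries deserve further updates. In their largest experiments it needs five to ten times less memory than Count Sketch (CS). They stress that the method depends on i.i.d. arrivals, and they propose to obtain these in practice by buffering and shuffling the input. We ask how far this approach can be pushed.

**Problem Setting:** Datasets are often stored by class, source or date. We model such a file as $m$ consecutive *shards*, each i.i.d. from its own Gaussian distribution. Only the covariance of the whole file is sparse. A pair of features may be positively correlated in one shard and negatively correlated in another.

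**Methods that ignore the order:** One can apply CS to the products $Y_aY_b$ [6, 17], or keep a short sketch of every feature [1, 8]. Both work in any order. The better of the two uses about $S^*$ bits.

**Methods that use the order:** In an i.i.d. stream, every window represents the whole file. An algorithm can then examine different pairs at different times, and this can reduce memory far below $S^*$.

**Central idea of the lower bound:** We build a large correlation as a counter builds a large number. Each shard holds one digit. An increment of the lowest digit is hidden by noise. A carry moves correlation from one shard to the next, and it is hidden among many decoy pairs that do the same. Positive semidefiniteness allows only about $d/\eta^2$ random decoys of size $\eta$, so high carries are easier to notice. They are also rarer, and the two effects balance.

**Our contributions:** Theorem 1 is a memory lower bound for all one-pass algorithms. With logarithmically many shards it matches $S^*$ up to logarithmic factors. It covers exactly sparse matrices and correlations up to $0.99$. Theorem 2 extends it to shuffle buffers. Theorem 3 gives a two-shard algorithm for long streams with $\varepsilon\le d^{-1/2}$, which shows that the number of shards matters. Table 1 gives two examples.

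| Order of the samples | $\varepsilon=d^{-1/2}$, $T\asymp d^4$ | $\varepsilon=0$, $T\asymp d$ |
|---|---|---|
| Fully shuffled | $\tilde O(1)$ | $\tilde O(\sqrt d)$ |
| 2 shards | $\tilde O(1)$ | not determined |
| $m$ shards, $3\le m\le\ln d$ | $\tilde\Omega(d^{1-1/(m-1)})$ | $\tilde\Omega(d^{1-1/(m-1)})$ |
| $\lfloor\ln d\rfloor$ shards | $\tilde\Theta(d)$ | $\tilde\Theta(d)$ |
| $2\lfloor\ln d\rfloor-1$ shards, samples moved by at most $T/(4\ln d)$ | $\tilde\Theta(d)$ | $\tilde\Theta(d)$ |

*Table 1: Worst-case memory, in bits, for locating one pair of constant correlation.*

## 2 Related Work

Two lines of work are relevant: (1) memory bounds for correlations, and (2) the effect of order and cancellation in streams.

**Memory bounds for correlations:** The closest lower bound is due to Dagan and Shamir [9]. For i.i.d. data and polynomially small $u$, they show that $\tilde\Omega(d^2/(Tu^2))$ bits are needed, and they observe that some restriction on $u$ is necessary. For sorted data with $T\ge d$ we obtain this bound for all $u$ up to $0.99$. This includes a range where it is false for i.i.d. data (Proposition 2). Recent bounds for planted structures [11] and non-Gaussian components [18] also concern i.i.d. samples.

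Cormode and Dark [8] give algorithms for correlation outliers in arbitrary order. Alon and Klartag [2] study the space needed to store *all* inner products approximately. That task has no sparsity promise, so its lower bounds do not apply here.

**Order and cancellation in streams:** Bar-Yossef et al. [3] prove the standard two-party bound for finding one large coordinate among small ones. It gives each party a free choice of every coordinate, which a positive semidefinite matrix with bounded diagonal does not permit when $u$ is large. Li, Nguyen and Woodruff [16] reduce turnstile algorithms to linear sketches by using unrestricted cancellation. Kallaugher and Price [13] show that this equivalence can fail when cancellation is limited, as it is here. Woodruff and Yang [21] separate one-way protocols with different numbers of players. Almost random orders are studied in [7], and the weakness of shuffle buffers for stochastic gradient descent in [22].

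Our proof uses several known ideas. Lemma 2 is the information bound for the index problem [15], applied in a hybrid argument across players, as in [14]. Lemma 3 is in the spirit of the Fisher information bounds of [4]. Passing an error through geometric scales goes back to Hyers [12]. What we add is the counter construction and the resulting bounds.

## 3 Problem statement

Let $p=\binom d2$. For a pair $e=\{a,b\}$, let $E_e$ be the matrix with ones at $(a,b)$ and $(b,a)$ and zeros elsewhere. The pooled covariance is
$$\Sigma=I+u\sum_{e\in\mathcal S}E_e+\Xi .$$
Here $\mathcal S$ is a set of $k$ disjoint *signal* pairs. The matrix $\Xi$ is symmetric, with zero diagonal and entries in $[-\varepsilon,\varepsilon]$. The case $\varepsilon=0$ is exact sparsity, as in [10]. Throughout, $d$ is sufficiently large and
$$0<u\le0.99,\qquad 0\le\varepsilon\le u/20,\qquad 1\le k\le d/20,\qquad m\le\ell:=2\ln d .$$

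**Sorted streams:** An *$m$-shard stream* of length $T=mn$ is specified by positive semidefinite matrices $\Sigma_1,\dots,\Sigma_m$ with average $\Sigma$. It consists of $n$ samples from $N(0,\Sigma_1)$, then $n$ from $N(0,\Sigma_2)$, and so on, all independent.

**Algorithms:** An algorithm keeps $S$ bits between samples. Its updates are arbitrary measurable functions of the state, the sample, the time and a free random seed. It knows all the parameters. Our lower bound also holds for *shard-wise* algorithms, which see a whole shard at once and keep $S$ bits after each shard.

**Notation:** We write
$$\nu=\max\{\varepsilon,(T+d)^{-1/2}\},\qquad S^*=\min\{d,d^2\nu^2\}/u^2 .$$
The operator norm is $\|\cdot\|$. The letters $C$ and $c_0$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log d$.

**Performance metric:** From its final state and seed, the algorithm outputs a list of at most $p/100$ pairs. Its *recall* is the expected fraction of $\mathcal S$ in the list. The lower bounds assume only constant recall. Our algorithms *recover* $\mathcal S$, meaning that they output exactly $\mathcal S$ with probability $1-o(1)$. For the algorithms we assume, with $C$ large enough,
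$$C\ell^3/u^2\le T\le d^{O(1)}. \tag{1}$$

## 4 Baseline: Sketches That Ignore the Order

The two propositions in this section use standard methods. We record them for comparison.

**Proposition 1.** *Under (1), $\tilde O(k+S^*)$ bits suffice to recover $\mathcal S$ from an $m$-shard stream presented in any order. For $T\ge d$ and $\varepsilon\le d^{-1/2}$, vanilla CS attains this bound.*

### 4.1 Shortcomings of the baseline with fully shuffled data

After a full shuffle one can store a few features at a time. This combines two observations from [9].

**Proposition 2.** *Under (1), $\tilde O\big(k+d/(u^3\sqrt T)\big)$ bits suffice to recover $\mathcal S$ from a uniformly permuted $m$-shard stream.*

This bound does not depend on $\varepsilon$, and it can be exponentially smaller than $S^*$. The question is how much of this gain survives without a full shuffle.

## 5 Our Construction: A Counter Hidden among Decoys

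The hard instance is a sum of *items*. An item has a *position* $e$, which is a pair of features, and a *profile* $\mathbf v\in\mathbb R^m$. It contributes $v_jE_e$ to shard $j$, and $(\sum_jv_j)E_e$ to $\Sigma$.

Let $\mathbf b_1,\dots,\mathbf b_m$ be the standard basis of $\mathbb R^m$. Put $r=m-1$ and $h=u/2$. For an integer base $q$, define the scales
$$\eta_j=hq^{\,j-r}\quad(0\le j\le r),\qquad \eta_m=h .$$
For a digit $c\in\{0,\dots,q-1\}$ and $z\in[0,1]$, define
$$
\begin{aligned}
\mathbf x_1(c,z)&=(c+z)\eta_0\mathbf b_1,\\
\mathbf x_j(c,z)&=(1-z)\eta_{j-1}\mathbf b_{j-1}+(c+z)\eta_{j-1}\mathbf b_j\qquad(2\le j\le r),\\
\mathbf x_m(c,z)&=zh(\mathbf b_m-\mathbf b_r).
\end{aligned}
$$
Changing $z$ from 0 to 1 is an increment at level 1. At levels $2,\dots,r$ it is a carry. At level $m$ it creates two contributions that cancel.

A *level-$j$ decoy* draws a sign $s$, a digit $c$ and a bit $z$, uniformly and independently. Its profile is
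$$s\big(\mathbf x_j(c,z)-(c+1)\eta_{j-1}\mathbf b_m\big)\quad(j\le r),\qquad s\,\mathbf x_m(c,z)\quad(j=m).$$
Its coordinates are at most $\eta_j$ in absolute value, and those after the $j$-th do not depend on $z$. They sum to zero when $j\ge2$. For level 1 we distinguish two cases.

- **Case A: $\nu=\varepsilon$.** We use the definition above. Each level-1 decoy leaves a residue $s(z-1)\eta_0$, and these residues form $\Xi$.
- **Case B: $\nu>\varepsilon$.** A level-1 decoy instead draws $z$ uniformly from $[0,1]$ and has profile $s(c+z)\eta_0(\mathbf b_1-\mathbf b_m)$. Then $\Xi=0$, and increments are hidden by sampling noise alone.

**Algorithm 1: Generating the stream**

1. **Input:** a profile $\mathbf v$, and the parameters of Section 6.
2. Create one item, the *probe*, with profile $\mathbf v$. Create $k-1$ items with the signal profile $\mathbf v^*=h(\mathbf b_r+\mathbf b_m)$.
3. For $j=1,\dots,m$, create $n_j$ independent level-$j$ decoys.
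4. Call the $k$ items of line 2 *large*. If $u>1/L$, call the decoys of levels $r$ and $m$ large too. All other items are *small*.
5. Place the large items on uniformly random disjoint pairs. Place each small item on an independent uniform pair, allowing repeats.
6. Let $P_j$ be the sum of the contributions of all items to shard $j$.
7. Draw shard $j$ from $N(0,\Sigma_j)$, where $\Sigma_j=m\,\varphi(w_jI+P_j)$.

## 6 Choice of parameters

Assume $m\ge2$ and $\nu\le u$.

### 6.1 Parameter: base of the counter ($q$)

The lowest digit must lie below the noise level. We take
$$L=1000\,\ell^2,\qquad q=\lceil L(u/\nu)^{1/r}\rceil,$$
which gives
$$\eta_0\le \nu/(2L),\qquad \eta_{r-1}\le 1/L. \tag{2}$$

### 6.2 Parameter: numbers of decoys ($n_j$)

- If $n_j$ is too small, an algorithm can remember the decoys.
- If $n_j$ is too large, they do not fit into a correlation matrix.

We take
$$n_1=\left\lfloor\frac{\min\{d/\eta_1^2,\ p\nu^2/\eta_0^2\}}{(10L)^2}\right\rfloor,\qquad n_j=\left\lfloor\frac{d}{(10L\eta_j)^2}\right\rfloor\quad(j\ge2). \tag{3}$$
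All of these are positive for large $d$. If $u>1/L$, then $n_r,n_m\le d/25$, so the large items always cover at most $0.26d$ features. Call a pair *free* if it shares no feature with any large item other than the probe. At least $p/2$ pairs are free. Given all other items, the position of the probe is uniform on the free pairs.

### 6.3 Parameter: variances ($w_j$)

Let $\gamma=(1-u)/m\ge1/(100\ell)$. Set $w_r=w_m=h+\gamma$, and $w_j=\gamma$ otherwise. Then $\sum_jw_j=1$. With $\lambda=\gamma/4$, let
$$\varphi(x)=x\quad(x\ge2\lambda),\qquad \varphi(x)=\lambda\big(1+e^{x/\lambda-2}\big)\quad(x<2\lambda).$$
This function is continuously differentiable, with $\varphi\ge\lambda$ and $0\le\varphi'\le1$. We apply it to eigenvalues. It ensures that Algorithm 1 defines a Gaussian stream for every $\mathbf v$, even when that stream violates the promise of Section 3.

## 7 Analysis of sorted streams

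### 7.1 Sorted data remove the gain

**Theorem 1.** *Let $2\le m\le\ell$ and $\nu\le u$. Every shard-wise algorithm with recall at least $1/2$ on all $m$-shard streams satisfies*
$$S\ \ge\ \frac{c_0}{u^2\ln^{10}d}\,\min\Big\{d^2\nu^2,\ d\,(\nu/u)^{2/(m-1)}\Big\}\ \ge\ \frac{c_0\,d^{-1/(m-1)}}{\ln^{10}d}\,S^*. \tag{4}$$

**Interpretation:** Take $m=\lfloor\ln d\rfloor$, $k\le S^*$, and assume (1). Theorem 1 and Proposition 1 then determine the optimal memory as $\tilde\Theta(S^*)$. For an exactly sparse matrix and $T\ge d$, this is $\tilde\Theta(d^2/(Tu^2))$, the size of vanilla CS. No exploration period, threshold schedule or other data structure can save more than a polylogarithmic factor on all such streams. When $\varepsilon\ge d^{-1/2}$, the lower bound is $\tilde\Omega(d/u^2)$ however long the stream is.

There is also a consequence without a statistical model. Let $1/d\le\varepsilon\le0.01$. Suppose that an algorithm finds the outlier, with probability $2/3$, in every dataset with one sample correlation at least $0.9$ and all others in $[-\varepsilon,\varepsilon]$. It then needs $\tilde\Omega(\min\{d,d^2\varepsilon^2\})$ bits. To see this, apply the theorem with $k=1$, $u=0.95$, background level $\varepsilon/2$ and $T\asymp d^4$. All sample correlations are then within $\varepsilon/2$ of $\Sigma$ with probability $1-o(1)$.

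### 7.2 A shuffle buffer does not restore it

Call a random permutation of the stream *$D$-local* if it is independent of the data and, with probability at least $0.99$, moves no sample by more than $D$ positions.

Shuffling within consecutive blocks of size $B$ is $B$-local. A sliding buffer of size $B$ repeatedly emits a uniformly random element and replaces it with the next input. It advances a sample by fewer than $B$ positions, and it delays a given sample by more than $D$ with probability at most $e^{-D/B}$. It is therefore $\lceil B\ln(100T)\rceil$-local.

**Theorem 2.** *Let $2\le m\le\ln d$, $\nu\le u/2$ and $D\le T/(4m)$. Suppose that an algorithm reads its input through a $D$-local permutation and has recall at least $2/3$ on all $(2m-1)$-shard streams of length $T$. Then (4) holds, even if the memory used for the permutation is not counted.*

**Interpretation:** For polynomial $T$, a free block buffer holding $T/(4\ln d)$ samples gives at most a polylogarithmic worst-case saving over the baseline. In the first example of Table 1, a block buffer holding one twelfth of the dataset still leaves a requirement of $\tilde\Omega(\sqrt d)$ bits. A full shuffle reduces it to $\tilde O(1)$.

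### 7.3 Two shards are easy

**Theorem 3.** *Assume (1), $0<\varepsilon\le d^{-1/2}$ and $T\ge C\ell^3d^2/\varepsilon^2$. Then $\tilde O(k+d\varepsilon^2/u^4)$ bits suffice to recover $\mathcal S$ from a 2-shard stream.*

**Interpretation:** For $u\ge d^{-1/2}$, this matches Theorem 1 at $m=2$, up to logarithmic factors and the output size. With two shards, a large local correlation can be cancelled only by a nearly opposite one. Thresholding each shard preserves this cancellation. With three shards, two small values can cancel a larger one, and the carries exploit exactly this.

## 8 Conclusion

For one-pass sparse covariance estimation, a full shuffle can save a factor polynomial in $d$. In the worst case, logarithmically many shards remove all but a polylogarithmic part of this saving, and local shuffling does not bring it back.

The results are asymptotic, and we have not optimized the logarithmic factors. They do not contradict the gains measured in [10]. Our hard instances have dense samples, so the optimal memory for sparse samples is not settled here. We also leave open the case of several passes, and whether the exponent in (4) is tight for constant $m\ge3$.

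## 9 Proofs of theorems

**Proof of Theorem 1:** Let $F(\mathbf v)$ be the probability that the position of the probe is listed when Algorithm 1 is run with profile $\mathbf v$. We compare $F(\mathbf v^*)$ with $F(0)$, using three lemmas that are proved afterwards.

*Endpoints.* When $\mathbf v=0$, the stream does not depend on which free pair holds the probe. Hence $F(0)\le(p/100)/(p/2)=0.02$.

When $\mathbf v=\mathbf v^*$, Lemma 1 shows that the instance satisfies the promise with probability at least $0.9$. The probe is then exchangeable with the other $k-1$ signals, so $F(\mathbf v^*)\ge0.45$.

*Single moves.* Let $\delta_j$ be the supremum of
$$\frac1q\sum_{c=0}^{q-1}\big|F(s\,\mathbf x_j(c,1)+\mathbf y)-F(s\,\mathbf x_j(c,0)+\mathbf y)\big|$$
over signs $s$ and vectors $\mathbf y$ supported on the coordinates after $j$.

We apply Lemmas 2 and 3, using (2), (3), the bound $1/\lambda\le L$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$. In both Case A and Case B this gives
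$$\delta_1\le60L\sqrt S\Big(\frac{\eta_1}{\sqrt d}+\frac{\eta_0}{\nu\sqrt p}\Big),\qquad \delta_j\le60L\sqrt S\,\frac{\eta_j}{\sqrt d}\quad(j\ge2). \tag{5}$$

*Running the counter.* For $j\le r$, let $\Delta_j$ be the supremum of $|F(s\eta_j\mathbf b_j+\mathbf y)-F(\mathbf y)|$ over the same $s$ and $\mathbf y$. Telescoping over $c$ gives $\Delta_1\le q\delta_1$.

For $j\ge2$, we raise the $j$-th digit from $c$ to $c+1$ in two steps:
$$sc\eta_{j-1}\mathbf b_j+\mathbf y\ \longrightarrow\ s\,\mathbf x_j(c,0)+\mathbf y\ \longrightarrow\ s\,\mathbf x_j(c,1)+\mathbf y=s(c+1)\eta_{j-1}\mathbf b_j+\mathbf y .$$
The first step adds $s\eta_{j-1}\mathbf b_{j-1}$ to a vector supported after $j-1$. It changes $F$ by at most $\Delta_{j-1}$. The second steps, summed over $c$, change $F$ by at most $q\delta_j$. Thus $\Delta_j\le q(\Delta_{j-1}+\delta_j)$, and
$$\Delta_r\le\sum_{j=1}^r\frac{h}{\eta_{j-1}}\,\delta_j\le60Lh\sqrt S\Big(\frac{rq}{\sqrt d}+\frac1{\nu\sqrt p}\Big).$$

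*Reaching the signal.* Follow the path
$$0\ \longrightarrow\ h(\mathbf b_m-\mathbf b_r)\ \longrightarrow\ h\mathbf b_m\ \longrightarrow\ h(\mathbf b_m+\mathbf b_r)=\mathbf v^*.$$
The first step changes $F$ by at most $\delta_m$. Each of the other two changes it by at most $\Delta_r$, by taking $\mathbf y=h\mathbf b_m$. Therefore
$$0.43\le\delta_m+2\Delta_r\le60Lu\sqrt S\Big(\frac{mq}{\sqrt d}+\frac1{\nu\sqrt p}\Big).$$
Since $q\le2L(u/\nu)^{1/r}$ and $L^4m^2=O(\ln^{10}d)$, the first inequality of (4) follows. For the second, note that
$$d(\nu/u)^{2/r}\ge d^{1-1/r}(d\nu^2)^{1/r}\ge d^{1-1/r}\min\{1,d\nu^2\}.\qquad\square$$

**Lemma 1.** *With probability at least $0.9$, Algorithm 1 with $\mathbf v=\mathbf v^*$ produces matrices $\Sigma_1,\dots,\Sigma_m$ that satisfy the promise of Section 3. The signals are the positions of the $k$ items in line 2.*

*Proof.* We use the matrix Bernstein inequality [20]. For independent, centered, symmetric $d\times d$ matrices $X_i$ with $\|X_i\|\le\beta$ and $\|\sum_i\mathbb EX_i^2\|\le\sigma^2$, it gives
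$$\Pr\Big[\big\|\textstyle\sum_iX_i\big\|\ge t\Big]\le2d\exp\big(-t^2/(2\sigma^2+\beta t)\big).$$

Apply it to the small items in one shard. Their random signs center them. By (2) and the definition of small items, we may take $\beta=1/L$. For uniform $e$ we have $\mathbb EE_e^2=(2/d)I$, and $\sum_j2n_j\eta_j^2/d\le\ell/L^2$. So we may take $\sigma^2=\ell/L^2$.

With $t=1/(400\ell)\le\gamma/4$, the probability is at most $2de^{-\ell}=2/d$. Hence, with probability $1-o(1)$, the small items contribute norm at most $\gamma/4$ to every shard.

The large items are disjoint, so their contribution has norm equal to its largest absolute entry. This is at most $h$ in shards $r$ and $m$. In the other shards it is at most $\eta_{r-1}\le\gamma/4$. It follows that $w_jI+P_j\succeq2\lambda I$ for all $j$. So $\varphi$ acts as the identity, and $\Sigma=I+\sum_jP_j$.

Each signal profile sums to $u$, and it remains to bound $\Xi$. In Case B it is zero. In Case A with large level-1 decoys, their positions are distinct, so its entries are at most $\eta_0\le\varepsilon$ in absolute value.

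Otherwise, each entry is a sum of independent centered terms bounded by $\varepsilon/(2L)$. Its variance is at most $n_1\eta_0^2/p\le\varepsilon^2/(10L)^2$. By the scalar Bernstein inequality, its absolute value exceeds $\varepsilon$ with probability at most $2e^{-L}$. A union bound over the $p$ entries finishes the proof. $\square$

**Lemma 2.** *We have $\delta_j\le3\sqrt{S/n_j}$ for $2\le j\le m$, and also for $j=1$ in Case A.*

*Proof.* By averaging over the seed, it suffices to treat a deterministic algorithm. Fix $s$ and $\mathbf y$. Give the probe the profile $s\,\mathbf x_j(c,z)+\mathbf y$, with $(c,z)$ drawn as for a level-$j$ decoy.

Call a level-$j$ decoy a *twin* if its sign is $s$ and it is either large or placed on a free pair. The number $J$ of twins is binomial, with $n_j$ trials and success probability at least $1/4$. Hence
$$\mathbb E\frac1{J+1}\le\frac4{n_j}. \tag{6}$$

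Let $\mathcal G$ record which decoys are twins, together with all data of the items other than the probe and the twins. Index the probe by $0$ and the twins by $1,\dots,J$.

Given $\mathcal G$, the triples $(e_i,c_i,z_i)$, $0\le i\le J$, are exchangeable. Indeed, if level $j$ is small, the positions are i.i.d. uniform free pairs. If it is large, they are uniformly random disjoint pairs on the features left by the other large items. In either case the $c_i$ and $z_i$ are independent of each other and of the positions.

The first $j$ coordinates of the probe follow the same formula as those of a twin. So, given $\mathcal G$, the matrices $P_1,\dots,P_j$ are symmetric functions of the triples.

Let $M$ be the state after shard $j$, and let $\mathcal H$ consist of $\mathcal G$ and all the $(e_i,c_i)$. Given $\mathcal H$, the $z_i$ are independent fair bits. For each value of $\mathcal G$, therefore,
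$$\sum_{i=0}^JI(z_i;M\mid\mathcal H)\le I(z_0,\dots,z_J;M\mid\mathcal H)\le S\ln2 .$$
The terms on the left are equal by symmetry. Averaging over $\mathcal G$ and using (6) gives $I(z_0;M\mid\mathcal H)\le4S\ln2/n_j$.

The later matrices $P_{j+1},\dots,P_m$ and the position $e_0$ are functions of $\mathcal H$. So, given $(M,\mathcal H)$, the event that $e_0$ is listed is independent of $z_0$. The average defining $\delta_j$ is thus at most the expected total variation distance between the laws of $M$ given $(\mathcal H,z_0=0)$ and given $(\mathcal H,z_0=1)$. By the inequalities of Pinsker and Jensen, this is at most
$$\sqrt{2I(z_0;M\mid\mathcal H)}\le3\sqrt{S/n_j}.\qquad\square$$

**Lemma 3.** *In Case B,*
$$\delta_1\le\frac{3\eta_0\sqrt S}{\lambda\nu}\sqrt{\frac4{n_1}+\frac2p}.$$

*Proof.* Again take the algorithm to be deterministic. Let $M$ be its state after shard 1.

*Part 1: the state is insensitive to most entries.* Let $\pi_A(\omega)=\Pr[M=\omega]$ when $\Sigma_1=mA$, where $A\succeq\lambda I$. Write the shard as $\sqrt m\,GA^{1/2}$, with $G$ a standard Gaussian $n\times d$ matrix. Differentiating the Gaussian density gives
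$$\nabla_A\pi_A(\omega)=\tfrac12A^{-1/2}\,\mathbb E\big[(G^\top G-nI)\mathbf 1_{M=\omega}\big]A^{-1/2}.$$

Talagrand's inequality [19] states that a law with relative entropy $\kappa$ from the standard Gaussian can be coupled to it with mean squared Euclidean distance at most $2\kappa$. The law of $G$ given $M=\omega$ has relative entropy $\ln(1/\pi_A(\omega))$. Coupling separately for each $\omega$, we obtain a standard Gaussian matrix $G'$, independent of $M$, with $\mathbb E\|G-G'\|_F^2\le2S\ln2$.

We have $\mathbb E[G'^\top G'\mid M]=nI$, and the standard bound $\mathbb E\|G\|^2\le(\sqrt n+\sqrt d)^2+1\le3(n+d)$. By Cauchy–Schwarz,
$$
\begin{aligned}
\sum_\omega\|\nabla_A\pi_A(\omega)\|_F&\le\frac1{2\lambda}\mathbb E\|G^\top G-G'^\top G'\|_F\\
&\le\frac1{2\lambda}\mathbb E\big[(\|G\|+\|G'\|)\,\|G-G'\|_F\big]\le\frac{\sqrt{6(n+d)S\ln2}}{\lambda}.
\end{aligned}
$$

The map $P\mapsto\varphi(w_1I+P)$ is continuously differentiable. In an eigenbasis of $P$, its derivative multiplies entries by divided differences of $\varphi$ [5, Theorem V.3.3]. These lie in $[0,1]$, so the derivative is a contraction in Frobenius norm. Define
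$$\Gamma_e(P)=\sum_\omega\Big|\tfrac{\mathrm d}{\mathrm dt}\,\pi_{\varphi(w_1I+P+tE_e)}(\omega)\big|_{t=0}\Big| .$$
The matrices $E_e/\sqrt2$ are orthonormal, and $n+d\le\nu^{-2}$ in Case B. Minkowski's inequality therefore gives, for every $P$,
$$\Big(\sum_e\Gamma_e(P)^2\Big)^{1/2}\le\frac{3\sqrt S}{\lambda\nu}. \tag{7}$$

*Part 2: the probe occupies a typical entry.* Fix $s$ and $\mathbf y$. Randomize the probe, and define the twins and $\mathcal G$, as in Lemma 2. Now $z$ is uniform on $[0,1]$. The exchangeability of the triples, the symmetry of $P_1$ and (6) hold as before.

Fix all other items and the position $e_0$. The probability of listing $e_0$ is then $\sum_\omega\Pr[M=\omega]\,f(\omega)$. Here $f(\omega)\in[0,1]$ does not depend on the first coordinate of the probe. Integrating the derivative in $z$ shows that the average defining $\delta_1$ is at most $\eta_0\,\mathbb E\,\Gamma_{e_0}(P_1)$.

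Let $\rho_e$ be the fraction of $e_0,\dots,e_J$ that equal $e$. By exchangeability,
$$\mathbb E\,\Gamma_{e_0}(P_1)=\mathbb E\sum_e\rho_e\Gamma_e(P_1).$$
Given $\mathcal G$, two of these positions coincide with probability at most $2/p$. Together with (6), this gives $\mathbb E\sum_e\rho_e^2\le4/n_1+2/p$. The lemma follows from Cauchy–Schwarz and (7). $\square$

**Proof of Theorem 2:** Write $T=(2m-1)n$, so that $n\ge2D$. Take any $m$-shard stream of length $mn$. Multiply its samples by $\sqrt{(2m-1)/m}$, and insert $n$ zero vectors between consecutive shards. The result is a $(2m-1)$-shard stream with the same pooled covariance.

Samples from different original shards are now more than $2D$ positions apart. With probability at least $0.99$, the permutation preserves their relative order.

We build a shard-wise algorithm whose seed includes the permutation. If the order is not preserved, it outputs an empty list. Otherwise, on receiving original shard $j$, it continues the given algorithm along the permuted stream up to the last sample of that shard. For $j=m$ it continues to the end. Every vector needed in this step belongs to shard $j$ or is zero.

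This algorithm keeps $S$ bits and has recall at least $2/3-0.01$. Its noise parameter $\nu'=\max\{\varepsilon,(mn+d)^{-1/2}\}$ satisfies $\nu\le\nu'\le\sqrt2\,\nu\le u$. Theorem 1 applies, and its bound is nondecreasing in $\nu$. $\square$

**Tools for the upper bounds:** We use three standard facts.

- **Concentration.** Since $(\Sigma_j)_{aa}\le m$, each product $Y_aY_b$ has sub-exponential norm $O(m)$. For $0<\theta\le1$, an average of at least $C\ell^3/\theta^2$ independent such products is within $\theta$ of its mean, except with probability $d^{-3}$.
- **Count Sketch [6].** With $K=O(\log d)$ tables of $R\ge Ck$ buckets, CS estimates all coordinates of $x\in\mathbb R^p$ within $C\|x_{-k}\|_2/\sqrt R$, with probability $1-1/d$. Here $x_{-k}$ omits the $k$ coordinates of largest magnitude.
- **Feature sketches [1].** Linear sketches with $O(\theta^{-2}\log d)$ counters per vector estimate all inner products $\langle x,x'\rangle$ among $d$ vectors within $\theta\|x\|_2\|x'\|_2$, with probability $1-1/d$.

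Under (1), counters of $O(\log d)$ bits make rounding errors and the probability of overflow negligible.

**Proof of Theorem 3:** Let $A_j=\Sigma_j/2$. In each shard, give every pair $e$ its own window of $\lceil C\ell^3/\varepsilon^2\rceil$ samples. The assumption on $T$ leaves room for these windows. One reusable counter yields estimates $\hat A_j(e)$, all within $\varepsilon$ of $A_j(e)$ with probability $1-o(1)$.

Let $\psi(x)=\operatorname{sign}(x)\max\{|x|-u/5,0\}$. At the end of each window, insert $\psi(\hat A_j(e))$ into CS at coordinate $e$. The sketched vector is
$$V(e)=\psi(\hat A_1(e))+\psi(\hat A_2(e)).$$
For a signal, $V(e)\ge u-3\varepsilon-2u/5\ge0.45u$. For any other pair, since $\psi$ is odd and 1-Lipschitz,
$$|V(e)|\le|\hat A_1(e)+\hat A_2(e)|\le3\varepsilon\le0.15u .$$

Moreover, $V(e)=0$ unless $|A_j(e)|\ge u/10$ for some $j$. Positive semidefiniteness gives $\operatorname{tr}(A_1A_2)\ge0$, so
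$$\|A_1\|_F^2+\|A_2\|_F^2\le\|\Sigma\|_F^2\le d+2k+d^2\varepsilon^2\le3d .$$
Hence $V$ has $O(d/u^2)$ nonzero entries, and $\|V_{-k}\|_2^2=O(d\varepsilon^2/u^2)$. With $R=O(k+d\varepsilon^2/u^4)$, CS has error at most $u/10$. The pairs with estimates above $0.3u$ are exactly the signals. $\square$

**Proof of Proposition 1:** With probability $1-o(1)$, the empirical second moments are all within $\theta=O(\sqrt{\ell^3/T})\le u/20$ of $\Sigma$. It then suffices to estimate them within $u/10$ and threshold at $u/2$.

CS does this with $R=O(k+d^2(\varepsilon+\theta)^2/u^2)$. Each feature column has squared norm at most $2T$, so feature sketches do it with $\tilde O(d/u^2)$ bits. Both guarantees hold for any order fixed independently of the sketch. Finally, $\min\{d,d^2(\varepsilon^2+1/T)\}=O(\min\{d,d^2\nu^2\})$. $\square$

**Proof of Proposition 2:** Let $t=\lceil C\ell^3/u^2\rceil\le T$ and $g=\min\{d,\lfloor\sqrt{T/t}\rfloor\}$. Split the features into $g$ nearly equal groups. Give each pair of groups, including a group with itself, its own window of $t$ samples.

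The shard labels in a window are sampled without replacement. Apply Hoeffding's inequality to the labels, and the concentration fact given the labels. With probability $1-o(1)$, every relevant window average is within $u/10$ of the corresponding entry of $\Sigma$. We keep the pairs whose average exceeds $u/2$.

If $g<d$, we store the two groups during their window, which takes $O(dt/g)=\tilde O(d/(u^3\sqrt T))$ numbers. If $g=d$, each window serves one pair, and one counter suffices. $\square$
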